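\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite,algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\PU}{\underline{U}}
\newcommand{\PF}{\underline{F}}
\newcommand{\PG}{\underline{G}}
\newcommand{\uc}{\mu^{\mathrm{uc}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Reactive Satisfiability for Risk Signal Temporal Logic:\\ A Dichotomy for Sets of Timed Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
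Reactive risk signal interval temporal logic (ReRiSITL) specifies how a system should respond, in continuous time, to instantaneous uncontrollable events. Lindemann, Pappas, and Dimarogonas gave a sufficient condition for such a specification to be satisfiable by a nonanticipative strategy. We first give a necessary and sufficient condition for \emph{unmixed} specifications. These may nest future and past timed operators but, roughly, do not place both a deadline and a minimum delay under one temporal operator. Given an oracle for the feasibility of Boolean combinations of predicates, the condition is decided in doubly exponential time, and the problem is 2EXPTIME-complete. Signals must be finitely variable, but the controller needs no dwell time and no bound on its memory. Second, we decide the control problem under unmixed specifications for fully actuated systems with half-space predicates. Third, we classify all sets of timed operators that can be added to the untimed logic. Either all resulting formulas are unmixed, or satisfiability is undecidable even when at most one event ever occurs.
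\end{abstract}

\section{Introduction}

Signal temporal logic \cite{stl} expresses timing requirements on continuous signals. Its extension ReRiSITL \cite{lpd} adds risk predicates and uncontrollable propositions. A specification can then ask a robot to reach an uncertain location, with low risk, shortly after each request. Such a specification is satisfiable if some strategy fulfills it without knowing the future requests.

The satisfiability test of \cite[Theorem 2]{lpd} solves a game on a timed transducer in which Zeno behavior has been ruled out, for instance by a dwell time. The test applies to every formula, but it is only sufficient, and so is the control result \cite[Theorem 4]{lpd} built on it. After a negative answer, a designer does not know whether the specification or the method is at fault. We determine for which timed operators an exact test exists, and we construct one with optimal complexity.

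\subsection{Related Work}
Over timed words, realizability of metric interval temporal logic (MITL) \cite{afh} is undecidable. This was shown by Doyen, Geeraerts, Raskin, and Reichert \cite{doyen}. They also proved 2EXPTIME-completeness for linear temporal logic (LTL) with \emph{past} real-time formulas, which is the positive result closest to ours. Their decidable logic has no timed future operator. Brihaye et al.\ \cite{hard} asked which restrictions of MITL make synthesis decidable, and found all the fragments that they examined to be undecidable. Synthesis is also undecidable for nondeterministic one-clock automata \cite{oneclock}.

On the positive side, past MITL translates into deterministic timed automata \cite{mnp05}. Timed future operators can be handled if all signals have bounded variability \cite{mnp07,np}, or if the clocks and constants of the controller are fixed in advance \cite{dm,bbc}. The method of \cite{bulychev} treats safety specifications with one-sided time bounds and is sound but incomplete. Causal strategies in continuous time are studied in \cite{rf} for specifications without a metric.

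We use several known ideas. Classifying time bounds by monotonicity is familiar from parametric logics and automata \cite{pltl,lu}. Cutting time into unit intervals appears in \cite{afh}, and our rewriting rules are standard \cite{ferrere}. The separation of bounded monitoring from discrete prediction follows \cite{np}, and time automorphisms are used as in \cite{bl}. In our undecidability proof the environment points at an error, as it does in \cite{bbc,doyen,hard}.

\subsection{Contributions}
Our \emph{first contribution} is an exact satisfiability test for unmixed formulas (Theorem \ref{thm:main}). It takes doubly exponential time with constants in binary, relative to the predicate feasibility checks also needed in \cite{lpd}. Unmixed formulas include all formulas without timed future operators, arbitrarily nested deadlines, and the running example of \cite{lpd}. The main step is Theorem \ref{thm:exchange}: for such a formula, exponentially many time stamps summarize a bounded stretch of the past, however often the signal has switched there.

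The \emph{second contribution} is an exact counterpart of \cite[Theorem 4]{lpd} for unmixed formulas, fully actuated systems, and half-space predicates (Theorem \ref{thm:control}).

The \emph{third contribution} is a dichotomy (Theorem \ref{thm:dich}). Added to the untimed logic, a set of timed operators gives a decidable problem precisely when its members are all past operators, all deadlines, or all minimum delays. Every other set gives an undecidable problem, with fixed intervals and at most one event. In particular, no computable condition is necessary and sufficient for all of ReRiSITL, however far apart events are assumed to be.

\textbf{Structure.} Section \ref{sec:prelim} defines unmixed formulas and states the problems. Section \ref{sec:sig} constructs the summaries, and Section \ref{sec:sat} turns them into a decision procedure. Section \ref{sec:control} treats control systems, Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} concludes.

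\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Truth values are ordered by $0<1$. A signal with finitely many values is \emph{finitely variable} if it has finitely many discontinuities in each bounded interval. We write $g(u^+)$ and $g(u^-)$ for the one-sided limits of such a signal $g$.

\subsection{Reactive Risk Signal Interval Temporal Logic}
Let $\bX$ be a random vector. A \emph{risk predicate} $\mu\in M^{\mathrm{Ri}}$ holds at $\bx\in\R^n$ if $R(-h(\bx,\bX))\le\gamma$, where the function $h$, the risk measure $R$, and the threshold $\gamma$ belong to $\mu$. The truth values of the \emph{uncontrollable propositions} $\uc\in M^{\mathrm{uc}}$ are given by a Boolean vector signal $\bs$. With $\mu\in M^{\mathrm{Ri}}\cup M^{\mathrm{uc}}$, formulas are
\[
\phi::=\top\mid\mu\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,U_I\,\phi\mid\phi\,\PU_I\,\phi ,
\]
where $I\subseteq\R_{\ge0}$ is an interval of positive length whose finite endpoints are rational. The formula $\alpha U_I\beta$ holds at $t$ if $\beta$ holds at some $t'\in t+I$ and $\alpha$ holds strictly between $t$ and $t'$. For $\alpha\PU_I\beta$ we take $t'\in(t-I)\cap\R_{\ge0}$ instead.

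We put $F_I\beta:=\top U_I\beta$ and $G_I\beta:=\neg F_I\neg\beta$, with past versions $\PF_I$ and $\PG_I$. Disjunction is defined as usual, and $\alpha\Rightarrow\beta$ means $\neg(\alpha\wedge\neg\beta)$. An omitted interval is $(0,\infty)$. All operators preserve finite variability, and for finitely variable arguments
\begin{equation}\label{eq:cont}
(\alpha U\beta)(u)=(\alpha U\beta)(u^+),\qquad(\alpha\PU\beta)(u)=(\alpha\PU\beta)(u^-).
\end{equation}

Let $\bs^\bot$ be the all-false vector. An \emph{event} is a time $t$ with $\bs(t)\ne\bs^\bot$.

\begin{assumption}\label{ass:events}
Each bounded interval contains finitely many events, and distinct events are at least $\zeta$ apart, for a given rational $\zeta\ge0$.
\end{assumption}

We call such signals $\bs$ \emph{admissible}. The setting of \cite[Assumption 2]{lpd} is $\zeta>0$. We also allow $\zeta=0$.

\begin{definition}[Satisfiability]\label{def:sat}
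A strategy maps each admissible $\bs$ to a signal $\bx:\R_{\ge0}\to\R^n$. It is nonanticipative if, for every $t$, inputs that agree on $[0,t]$ give outputs that agree on $[0,t]$. A formula $\phi$ is satisfiable if there is a nonanticipative strategy such that, for every admissible $\bs$, the truth values of the predicates are finitely variable and $\phi$ holds at time $0$.\footnote{Definition 2 of \cite{lpd} is printed with the quantifier over $\bs$ first, which would make nonanticipation vacuous. We use the order that the game and the control problem of \cite{lpd} require.}
\end{definition}

\subsection{Unmixed Specifications}
The \emph{sign} of a formula is a subset of $\{+,-\}$, where $+$ indicates a deadline and $-$ a minimum delay. Let $\sgn I$ contain $+$ if and only if $\sup I<\infty$, and $-$ if and only if $\inf I>0$. Atoms and $\top$ have empty sign, and negation exchanges $+$ and $-$. With $S:=\sgn\alpha\cup\sgn\beta$, let
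\[
\sgn(\alpha\wedge\beta):=S,\qquad
\sgn(\alpha U_I\beta):=S\cup\sgn I,\qquad
\sgn(\alpha\PU_I\beta):=\begin{cases}\emptyset&\text{if }S=\emptyset,\\ S\cup\sgn I&\text{otherwise.}\end{cases}
\]
There is one exception. If $\zeta>0$, a conjunction $\uc\wedge\beta$ with $\uc\in M^{\mathrm{uc}}$ is called a \emph{trigger} and has empty sign.

\begin{definition}[Unmixed formulas]
A formula is unmixed if $\sgn\alpha\cup\sgn\beta\ne\{+,-\}$ for each subformula $\alpha U_I\beta$, and $\sgn(\alpha\PU_I\beta)\ne\{+,-\}$ for each subformula $\alpha\PU_I\beta$.
\end{definition}

Unmixed formulas are closed under Boolean operations, so assumptions and guarantees may both contain deadlines. Replacing a subformula by an unmixed one with the same or a smaller sign keeps a formula unmixed.

\begin{example}
The specification of \cite[Example 1]{lpd},
\[
F_{(0,5)}\mu_{\mathrm{R1}}\wedge G_{[0,\infty)}\big(\mu_{\mathrm{O1}}\wedge\mu_{\mathrm{O2}}\wedge(\PF_{(0,1)}\uc\Rightarrow F_{(0,3)}\mu_{\mathrm{R2}})\big),
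\]
is unmixed. For $\zeta>0$, so is $G\big(\uc\Rightarrow((\mu_1U_{[2,3]}\mu_2)\wedge G_{[1,5]}\mu_3)\big)$. For risk predicates $\mu_1,\mu_2$, the formula $G(\mu_1\Rightarrow F_{[1,2]}\mu_2)$ is not unmixed. Finally, consider the unmixed formula
\[
G_{(0,1)}\neg\uc\ \vee\ F_{(0,1)}\big(\mu\wedge\PF(\neg\mu\wedge\PF(\mu\wedge\PF\uc))\big).
\]
A first event at $t\in(0,1)$ forces $\mu$ to switch twice in $(t,1)$. The formula is satisfiable if $\mu$ can take both values, but not by a strategy with a uniform positive dwell time.
\end{example}

\subsection{Problem Definition}
Let $\Sigma$ be the set of truth vectors of $M^{\mathrm{Ri}}$ that are attained by some $\bx\in\R^n$. It is found by $2^{|M^{\mathrm{Ri}}|}$ feasibility checks of the kind made in operations [O1] and [O2] of \cite{lpd}. We treat these checks as oracle calls. The \emph{size} of an instance is the length of $\phi$ and $\zeta$, with numbers in binary.

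\begin{problem}\label{prob:1}
Given $\phi$ and $\zeta$, decide whether $\phi$ is satisfiable.
\end{problem}

For the second problem, let $f$ and $H$ be locally Lipschitz and consider
\begin{equation}\label{eq:sys}
\dot\bx=f(\bx)+H(\bx)\bu,\qquad\bx(0)=\bx_0.
\end{equation}

\begin{problem}\label{prob:2}
Decide whether there is a nonanticipative map from admissible signals $\bs$ to locally integrable inputs $\bu$ under which the solution of \eqref{eq:sys} always exists on $\R_{\ge0}$ and satisfies $\phi$ at time $0$.
\end{problem}

The class of systems and the regularity required of trajectories are specified in Section \ref{sec:control}.

\section{From Unmixed Specifications to Finite Signatures}\label{sec:sig}

In this section we summarize the beginning of a signal in a bounded time window. The idea is as follows. Within a unit interval, a future deadline acts through a signal that switches at most once, at a time that may not yet be known. In an unmixed formula, postponing any of these switches moves the value of an until in the same direction. Several switches that lie close together can therefore be compared with a single common switch.

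\subsection{Normal Form}
Rescale time so that $\zeta$ and all finite endpoints are integers. This increases the size polynomially. Extend signals to $\R$ by making all atoms false at negative times. Add an atom $\nu$ that holds exactly on $\R_{\ge0}$, and replace each $\alpha\PU_I\beta$ by $\alpha\PU_I(\beta\wedge\nu)$. We may then evaluate formulas over $\R$ without changing their values on $\R_{\ge0}$.

For a bounded interval $J$, write $\Diamond_J$ for $F_J$ if $J\subset(0,\infty)$, and for $\PF_{-J}$ if $J\subset(-\infty,0)$. A formula is in \emph{normal form} if its only temporal operators are $U$, $\PU$, and $\Diamond_J$.

\begin{lemma}\label{lem:nf}
An unmixed formula $\phi$ is equivalent on $\R_{\ge0}$ to an unmixed formula in normal form with $O(|\phi|)$ distinct subformulas, in which every $\PU$-subformula is false at all times $u\le0$.
\end{lemma}
\begin{proof}
Apply the following identities and their past versions. Here $0<a<b<\infty$, and angle brackets stand for open or closed ends.
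\begin{align*}
\alpha U_I\beta&\equiv\beta\vee\alpha U_{I\setminus\{0\}}\beta\qquad\text{if }0\in I,\\
\alpha U_{(0,b\rangle}\beta&\equiv(\alpha U\beta)\wedge F_{(0,b\rangle}\beta,\\
\alpha U_{(a,\infty)}\beta&\equiv G_{(0,a]}(\alpha\wedge\alpha U\beta),\\
\alpha U_{[a,\infty)}\beta&\equiv G_{(0,a)}\alpha\wedge G_{(0,a]}\big(\beta\vee(\alpha\wedge\alpha U\beta)\big),\\
\alpha U_{\langle a,b\rangle}\beta&\equiv(\alpha U_{\langle a,\infty)}\beta)\wedge F_{\langle a,b\rangle}\beta .
\end{align*}
The second and fifth follow by taking the nearer of two witnesses, and the others are immediate from the semantics.

Let $S:=\sgn\alpha\cup\sgn\beta$, and let $-S$ be $S$ with its signs exchanged. No rule enlarges the sign, and the arguments of each new temporal operator have their signs within $S$ or within $-S$. If a past subformula has $S=\emptyset$, all new subformulas have empty sign. If it has $S\ne\emptyset$, then $\sgn I\subseteq S$. The fifth rule is then not used, and each new past subformula has its sign within $S$ or within $-S$. The result is thus unmixed. Each remaining $\PU$ has a second argument that implies $\nu$.
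\end{proof}

\subsection{From Formulas to Circuits}
Fix an unmixed formula $\psi$ in normal form. We evaluate it on a window $V=[0,W]$ with $W$ an integer, which means that all witnesses must lie in $V$. All signals are taken to be false outside $V$. Integer translates of $V$ are treated in the same way.

Add an atom $\tau$ that holds exactly at the integers. For each subformula $\Diamond_Jg$, where $J$ has endpoints $a<b$, define three signals. At $u\notin\Z$:
\begin{itemize}
\item $L(u)$ says that $g$ holds somewhere in $(u,\lceil u\rceil)$, or in $[u,\lceil u\rceil)$ if $a\in J$;
\item $E(u)$ says that $g$ holds somewhere in $(\lfloor u\rfloor,u)$, or in $(\lfloor u\rfloor,u]$ if $b\in J$;
\item $B(u)$ says that $g$ holds somewhere in $[\lceil u\rceil+a,\lfloor u\rfloor+b]$.
\end{itemize}
At $u\in\Z$, let $L(u):=E(u):=0$ and $B(u):=\Diamond_Jg(u)$. Then
\begin{equation}\label{eq:split}
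\Diamond_Jg(u)=L(u+a)\vee B(u)\vee E(u+b).
\end{equation}
Both $L$ and $E$ are untimed formulas in $g$ and $\tau$, and are positive in $g$. For example, if $a\notin J$ then $L=\neg\tau\wedge((\neg\tau)U(\neg\tau\wedge g))$. Between consecutive integers, $L$ is nonincreasing, $E$ is nondecreasing, and $B$ is constant.

Substituting \eqref{eq:split} turns $\psi$ into a circuit with gates $g_1,\dots,g_N$, where $N$ is linear in the number of atoms and subformulas. A gate is an atom (including $\top$), a negation, a conjunction, a $U$-gate, a $\PU$-gate, or a \emph{link}. A link is either a signal $B$ or a \emph{shift} $u\mapsto h(u+d)$, with $d\in\Z\setminus\{0\}$ and \emph{source} $h\in\{L,E\}$. Shifts with $d>0$ are \emph{loose}. All other links are \emph{rigid}. Each gate is listed after its arguments, and each $B$ after its $g$ and $L$.

We give each gate a \emph{polarity} in $2^{\{+,-\}}$. It is empty for atoms, triggers, and rigid links. It is $\{+\}$ for a loose shift of an $E$, and $\{-\}$ for a loose shift of an $L$. Negation exchanges $+$ and $-$, and the remaining gates take the union of the polarities of their arguments. A gate is \emph{pure} if its polarity is not $\{+,-\}$. By induction on \eqref{eq:split}, the polarity of a subformula of $\psi$ is contained in its sign. Since $\psi$ is unmixed, we obtain:
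\begin{enumerate}
\item[(P1)] Every $U$-gate and every $\PU$-gate is pure.
\item[(P2)] The source of a rigid shift has empty polarity, or is an $L$ of polarity $\{+\}$.
\end{enumerate}
For (P2), note that a past subformula $\Diamond_Jg$ with $\sgn g\ne\emptyset$ must have $\sgn g=\{+\}$ and $b=0$. Its only shift is then that of $L$.

\subsection{Tests and Signatures}
A \emph{prefix} $w$ gives finitely variable values of the atoms on $[0,t]\subseteq V$, with events obeying Assumption \ref{ass:events}. Let $C\subseteq[0,t]$ be an open interval that contains no integer and, if $\zeta>0$, no event. Triggers are false on $C$.

The arguments of a pure gate are pure, unless the gate is a trigger or a link. On $C$, the pure gates are therefore determined by $w$, by the links, and by one \emph{boundary bit} for each $U$-gate and $\PU$-gate. The bit of $\alpha U\beta$ is the value of $\beta\vee(\alpha\wedge\alpha U\beta)$ at $\sup C$. Indeed, $\alpha U\beta$ holds at $u\in C$ if and only if it has a witness in $C$, or $\alpha$ holds on $(u,\sup C)$ and the bit is $1$. The bit of a $\PU$-gate is defined symmetrically at $\inf C$. We use this rule to evaluate pure gates on $C$ for arbitrary bits and arbitrary finitely variable link signals.

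A loose link is monotone on $C$, in the direction given by its polarity. It \emph{switches on $C$} if it is not constant there. Postponing its switch decreases a link of polarity $\{+\}$ and increases one of polarity $\{-\}$. Since $\wedge$, $U$, and $\PU$ are monotone, induction gives:
\begin{enumerate}
\item[(M)] For fixed boundary bits and rigid links, postponing switches can only decrease gates of polarity $\{+\}$ and only increase gates of polarity $\{-\}$. It leaves gates of empty polarity unchanged.
\end{enumerate}

A \emph{scenario} $\kappa$ fixes all boundary bits, gives each rigid link a constant value, and declares each loose link to be $0$, $1$, or switching. There are at most $3^N$ scenarios. For $x\in C$, let $g^{\kappa,x}$ be the signal of a pure gate $g$ on $C$ when all switching links take their new value from time $x$ on. The \emph{tests} of $C$ are the following functions of $x\in C$:
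\begin{equation}\label{eq:tests}
g^{\kappa,x}\big((\inf C)^+\big),\qquad g^{\kappa,x}\big((\sup C)^-\big),\qquad h^{\kappa,x}(x).
\end{equation}
Here $\kappa$ is any scenario, $g$ any pure gate, and $h$ the source of any rigid shift.

Every test is monotone. For the first two kinds this is (M). For the third we use (P2). If $h$ has empty polarity, $h^{\kappa,x}(u)$ is independent of $x$ and monotone in $u$. Otherwise it is nonincreasing in both $x$ and $u$. Each test thus has at most one discontinuity in $C$.

We now define grids $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$, each invariant under integer translations. The grid $\Gamma_0$ consists of the integer translates of $0$, of $t$, and, if $\zeta>0$, of the events of $w$. An \emph{$\ell$-cell} is a connected component of $[0,t]\setminus\Gamma_\ell$. To obtain $\Gamma_{\ell+1}$, add to $\Gamma_\ell$ the integer translates of the discontinuities of all tests of all $\ell$-cells. Hence \emph{each test of an $\ell$-cell is constant on each $(\ell+1)$-cell inside it.}

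\begin{definition}[Signature]
Let $K:=2N(N+1)$. The signature of $w$ consists of $t$, the sets $\Gamma_\ell\cap V$ for $\ell\le K+1$, the values of $w$ on $\Gamma_K\cap[0,t]$, and all tests of all $\ell$-cells for $\ell\le K$.
\end{definition}

\begin{lemma}\label{lem:size}
A signature consists of $(2^NW)^{O(N^2)}$ times and bits. Each of these times is an integer translate of $0$, of $t$, or of a discontinuity of $w$. The signature is computable in time polynomial in this bound and in the description of $w$.
\end{lemma}
\begin{proof}
Let $n_\ell:=|\Gamma_\ell\cap[0,1)|$. A positive $\zeta$ is at least $1$, so $n_0\le W+3$. There are at most $Wn_\ell$ cells of level $\ell$, each with at most $3N3^N$ tests. Hence $n_{\ell+1}\le(1+3N3^NW)n_\ell$. A test is described by at most one time and three bits, which gives the bound.

Suppose that $x$ and $x'$ lie in an open subinterval of $C$ on which $w$ is constant. Some increasing bijection of $C$ preserves $w$ and maps $x$ to $x'$. Evaluation on $C$ uses only the order of time, so all tests agree at $x$ and $x'$. It thus suffices to evaluate a test at the discontinuities of $w$ and once in each gap that they leave.
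\end{proof}

\begin{lemma}\label{lem:rigid}
Continue $w$ to $V$ in any finitely variable way. If $g_j$ is a rigid link, it is constant on every cell of level $j(N+1)$. If it is a shift, so is its source.
\end{lemma}
\begin{proof}
We use induction on $j$. The statement is clear for links $B$. Let $g_j$ be a rigid shift with source $h$, and put $\ell:=(j-1)(N+1)$. Consider nested cells $C_\ell\supseteq\dots\supseteq C_{\ell+N+1}$, indexed by their levels. The sets of loose links that switch on these $N+2$ cells form a decreasing chain. For some $i$, the same links therefore switch on $C_i$ and on $C_{i+1}$.

By induction, the rigid links listed before $g_j$ are constant on $C_i$. Some scenario $\kappa$ on $C_i$ thus describes the actual links and boundary bits of all gates before $g_j$. Given $y\in C_{i+1}$, choose $x_1<x_2$ in $C_{i+1}$ such that $(x_1,x_2)$ contains $y$ and all switching times in $C_i$. If $h$ is an $L$, then (P2) and (M) give
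\[
h^{\kappa,x_2}(x_2)\le h^{\kappa,x_2}(y)\le h(y)\le h^{\kappa,x_1}(y)\le h^{\kappa,x_1}(x_1).
\]
If $h$ is an $E$, it has empty polarity and the reverse inequalities hold. The outer terms are values of a test of $C_i$, which is constant on $C_{i+1}$. So $h$ is constant on $C_{i+1}$, and hence on $C_{\ell+N+1}$.

Finally, translation by a negative integer maps each cell onto a cell of the same level or out of $V$. The statement for $g_j$ follows.
\end{proof}

\begin{theorem}\label{thm:exchange}
Let $\psi$ be unmixed and in normal form. Let $w$ and $w'$ be prefixes with the same signature, both continued by the same finitely variable signal on $(t,W]$. Then each subformula of $\psi$ has the same value in the two resulting signals at every integer of $V$.
\end{theorem}
\begin{proof}
Call a gate \emph{$\ell$-equal} if its two signals agree on $\Gamma_\ell\cap[0,t]$ and on $(t,W]$, and have the same limits at both ends of every $\ell$-cell, taken from inside the cell. This property passes to smaller $\ell$. We show by induction that $g_j$ is $\ell$-equal for $\ell:=K-j(N+1)$. Note that $\ell\ge N(N+1)$, so Lemma \ref{lem:rigid} applies to all cells of level at least $\ell$. All earlier gates are $(\ell+N+1)$-equal.

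\emph{Atoms and Boolean gates.} The signature records the values of atoms on the grid, and their limits are tests. Boolean operations, including triggers, preserve $\ell$-equality.

\emph{Links.} Translation by a positive integer preserves $\Gamma_\ell$, and maps an $\ell$-cell onto an $\ell$-cell or into $(t,\infty)$. A loose link is thus $\ell$-equal because its source is. The source of a rigid shift is $\ell$-equal and, in both signals, constant on $\ell$-cells. It therefore agrees everywhere, and so does the shift. A link $B$ is determined by the values $g(m)$ and $L(m^+)$ at integers $m$, so it also agrees everywhere.

\emph{Until gates.} Let $g_j=\alpha U\beta$, which is pure by (P1). Below, ``link'' means a link listed before $g_j$. We prove the following claim by induction on $r$.

\begin{quote}
Let $C$ be an $i$-cell on which at most $r$ loose links switch, where $\ell\le i\le\ell+N-r$. If $g_j$ agrees at $\sup C$, then its limits at both ends of $C$ agree. By \eqref{eq:cont}, it then also agrees at $\inf C$.
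\end{quote}

The two signals induce the same scenario $\kappa$ on $C$ for the gates up to $g_j$. Indeed, the boundary bits agree by the hypothesis on $g_j$ and the $i$-equality of earlier gates. Rigid links are constant on $C$, loose links are monotone, and both have equal limits in the two signals.

If no link switches on $C$, the limits of $g_j$ are values of tests, and we are done. Otherwise, by $(i+1)$-equality, the same links switch in both signals on each $(i+1)$-cell in $C$. There are two cases.
\begin{itemize}
\item All links that switch on $C$ do so on one $(i+1)$-cell $C'$. Choose $x_1<x_2$ in $C'$ such that $(x_1,x_2)$ contains the switching times of both signals. By (M), each limit of $g_j$ lies between the values at $x_1$ and $x_2$ of the corresponding test of $C$ for $\kappa$. That test is constant on $C'$ and is the same for $w$ and $w'$.
\item At most $r-1$ links switch on each $(i+1)$-cell in $C$. Apply the claim for $r-1$ to these cells, from right to left.
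\end{itemize}
This proves the claim. Now $g_j$ agrees on $[t,W]$ because $\alpha$ and $\beta$ agree on $(t,W]$. Applying the claim with $i=\ell$ and $r=N$ to the $\ell$-cells from right to left shows that $g_j$ is $\ell$-equal.

\emph{Past until gates.} The gate $\alpha\PU\beta$ is false at $0$. The mirror image of the claim, applied from left to right, gives the required agreement on $[0,t]$. The values on $(t,W]$ are determined by the value at $t$ and by $\alpha$ and $\beta$ on $[t,W]$.
\end{proof}

\section{Satisfiability of Unmixed Specifications}\label{sec:sat}

We now solve Problem \ref{prob:1} for unmixed formulas. Section \ref{sec:tables} reduces the truth of $\phi$ to a sequence of bounded windows. Section \ref{sec:game} expresses Definition \ref{def:sat} as a game, and Section \ref{sec:finite} uses signatures to make this game finite.

\subsection{From Unbounded Time to Bounded Windows}\label{sec:tables}
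Let $\phi$ be in the normal form of Lemma \ref{lem:nf}, with subformulas $\phi_1,\dots,\phi_k=\phi$, each listed after its arguments. Let the integer $c\ge1$ bound $\zeta$ and the absolute values of the endpoints of all $J$. Put $\rho_j:=(k+1-j)c$. For $n\ge0$, define the window
\[
V_n:=[n-\rho_0,\;n+1+\rho_0].
\]

For $b\in\{0,1\}^k$, define formulas $\phi_j^b$ by recursively replacing each $\phi_j=\alpha U\beta$ with
\[
(\alpha\wedge\neg m_j)\,U\,\big(\beta\vee(\alpha\wedge m_j\wedge b_j)\big),
\]
and likewise for $\PU$. On $V_n$, the new atom $m_j$ holds only at $n+1+\rho_j$ in the case of $U$, and only at $n-\rho_j$ in the case of $\PU$. The constant $b_j$ is a guess for the value of $\phi_j$ at this marked time. The formulas $\phi_j^b$ are again unmixed and in normal form.

The \emph{table} $T_n$ lists, for all $b$ and $j$, the values of $\phi_j^b$ evaluated on $V_n$ at the integers of $V_n$, indexed relative to $n$. There are at most doubly exponentially many tables. In all parity conditions below, the largest priority seen infinitely often must be even.

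\begin{lemma}\label{lem:dpa}
One can construct in doubly exponential time a deterministic parity automaton $\mathcal D$ with $2^{O(k)}$ priorities that accepts the tables $T_0T_1\cdots$ of a finitely variable signal if and only if $\phi$ holds at time $0$.
\end{lemma}
\begin{proof}
Suppose that the guesses $b_i$, $i\le j$, are correct for $V_n$. Then $\phi_j^b=\phi_j$ on $(n-\rho_j,n+1+\rho_j)$. This follows by induction, since the arguments of $\phi_j$ are correct on an interval that extends at least $c$ further on both sides.

A nondeterministic automaton guesses vectors $b^0,b^1,\dots$ and checks the following, where a value involving $b^n$ is read from $T_n$.
\begin{enumerate}
\item For each $\PU$-subformula $\phi_j$: $b_j^0=0$, and $b_j^{n+1}=\phi_j^{b^n}(n+1-\rho_j)$ for $n\ge0$.
\item For each $U$-subformula $\phi_j$: $b_j^{n-1}=\phi_j^{b^n}(n+\rho_j)$ for $n\ge1$. Let $p_n$ be the same table entry with the $j$th bit of $b^n$ set to $0$. For infinitely many $n$, we require $b_j^{n-1}=0$ or $p_n=1$.
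\item $\phi_k^{b^0}(0)=1$.
\end{enumerate}
We show by induction on $j$ that the first two conditions hold exactly for the correct guesses. For $\PU$, this follows by induction on $n$, starting from Lemma \ref{lem:nf}.

For $\phi_j=\alpha U\beta$, the value $p_n$ says that $\phi_j$ holds at $n+\rho_j$ with a witness at most one time unit later. Let $q_n$ say that $\alpha$ holds on $(n+\rho_j,n+1+\rho_j]$. The equation in the second condition reads $b_j^{n-1}=p_n\vee(q_n\wedge b_j^n)$. The correct values satisfy this equation and the requirement on infinitely many $n$. Conversely, the equation propagates a real witness backwards to a guessed $1$. It propagates a guessed $1$ forwards until some $p_n$ holds, and the requirement ensures that this happens.

The third condition now says that $\phi$ holds at $0$. The checks form a B\"uchi automaton with $2^{O(k)}$ states. A B\"uchi automaton with $z$ states can be effectively determinized into a parity automaton with $2^{O(z\log z)}$ states and $O(z)$ priorities \cite{piterman}.
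\end{proof}

\subsection{A Game for Nonanticipative Strategies}\label{sec:game}
A \emph{history} gives a value in $\Sigma$ and a value of $\bs$ at each time of an interval $[0,t]$. To start, the environment chooses $\bs(0)$ and the controller then chooses a letter of $\Sigma$ for time $0$. From a history ending at $t$, a \emph{round} has three steps.
\begin{enumerate}
\item The controller proposes a time $t''\in(t,\lfloor t\rfloor+1]$ and a letter $\sigma\in\Sigma$.
\item The environment chooses $t'\in(t,t'']$ and a value $\bs'$. It must respect the separation $\zeta$, and it must choose $\bs'\ne\bs^\bot$ if $t'<t''$.
\item The controller chooses $\sigma'\in\Sigma$.
\end{enumerate}
The history is extended by $(\sigma,\bs^\bot)$ on $(t,t')$ and by $(\sigma',\bs')$ at $t'$.

The \emph{state} of a history is the state of $\mathcal D$ after the tables of all windows that end by time $t$. If $t\in\Z$, the \emph{priority} of the history is $4$ plus the priority of its state. Otherwise it is $2$ if $t$ is an event, and $1$ if not.

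No round skips an integer. By Lemma \ref{lem:dpa}, the controller thus wins a play if and only if either time diverges and $\phi$ holds, or time converges and there are infinitely many events.

\begin{lemma}\label{lem:game}
The controller wins this game if and only if $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
$\Rightarrow$: Fix a winning strategy. Given an admissible $\bs$, let the environment follow $\bs$ by stopping at the first event in $(t,t'']$, or at $t''$ if there is none. Events do not accumulate, so time diverges and $\phi$ holds. Represent each letter by a fixed point of $\R^n$. If two inputs agree on $[0,u]$, their plays share all rounds that end by time $u$, as well as the next proposal. The outputs therefore agree on $[0,u]$.

$\Leftarrow$: Let $y(\bs)$ be the $\Sigma$-valued signal produced by a strategy as in Definition \ref{def:sat}. For a history $\eta$, let $\bs_\eta$ be its input continued by $\bs^\bot$. The controller keeps the output of $\eta$ equal to $y(\bs_\eta)$ on $[0,t]$. It proposes $\sigma:=y(\bs_\eta)(t^+)$ and the largest $t''\le\lfloor t\rfloor+1$ such that $y(\bs_\eta)=\sigma$ on $(t,t'')$. The new input $\tilde\bs$ agrees with $\bs_\eta$ on $[0,t')$, and hence so do the outputs. The choice $\sigma':=y(\tilde\bs)(t')$ preserves the invariant.

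If time diverges, the play is $(y(\bs),\bs)$ for an admissible $\bs$, so it satisfies $\phi$. Suppose that time converges with finitely many events. Then $\bs_\eta$ is eventually a fixed $\bs$, and all late rounds end at discontinuities of $y(\bs)$. This contradicts finite variability.
\end{proof}

\subsection{Reduction to a Finite Game}\label{sec:finite}
A \emph{warp} is an increasing bijection $\omega:\R\to\R$ with $\omega(0)\in\Z$ and $\omega(u+1)=\omega(u)+1$. Warps preserve all comparisons of time differences with integers. They hence commute with the evaluation of formulas and the formation of signatures. Up to a warp, a finite tuple of times is determined by the differences of the integer parts and by the order of the fractional parts together with $0$.

Call two histories \emph{equivalent} if some warp $\omega$ maps the end time of the first to that of the second and has the following property. A finite sequence of rounds is legal after the first history if and only if its image under $\omega$ is legal after the second, and the two extended histories have the same priority. This is an equivalence relation, and it is preserved by playing corresponding rounds.

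A window $V_n$ is \emph{active} at $t$ if $n-\rho_0\le t<n+1+\rho_0$. The \emph{record} of a history consists of its end time $t$, its state, the active windows, and the signatures for $\phi_k^b$ of the prefixes of these windows up to $t$, for all $b$. Two histories have the same \emph{type} if a warp maps one record to the other.

\begin{lemma}\label{lem:type}
There are at most doubly exponentially many types, and histories of the same type are equivalent.
\end{lemma}
\begin{proof}
At most $2\rho_0+1$ windows are active, and $\rho_0$ is at most exponential. By Lemma \ref{lem:size}, a record has exponentially many times and bits, and all its times are within $2\rho_0+1$ of $t$. A type is thus described by a word of exponential length.

Let $\omega$ map one record to the other. Legality of further rounds depends only on $t$ and on the events in $(t-\zeta,t]$. These events appear in the signatures for the active window $V_{\lfloor t\rfloor}$, as does $\bs(t)$. So legal rounds correspond under $\omega$, and the current priorities agree.

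Along corresponding continuations, corresponding windows end in the same round. Windows that were active give equal tables by Theorem \ref{thm:exchange}, applied after transporting one signal by $\omega$. Later windows lie entirely in the continuations, and so give equal tables too. The states, and with them the priorities, remain equal.
\end{proof}

We choose a \emph{representative} history for each type that we encounter. The \emph{reduced game} is played as before, except that each newly formed history is replaced by the representative of its type.

This game is finite, in the following sense. For a representative ending at $t$, mark in $(t,\lfloor t\rfloor+1]$ all integer translates of $0$ and of the end times of its rounds. Call the marked points and the open gaps that they leave \emph{pieces}. Two times in one piece are related by a warp that preserves the representative. The type after a round thus depends only on the chosen values and on the piece of $t'$. The pairs of a piece and a value $\bs'$ that the environment can choose depend only on the piece of $t''$. We may therefore let both players choose pieces instead of times.

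\begin{algorithm}[h]
\caption{Exact satisfiability test for an unmixed formula $\phi$.}\label{alg}
\begin{algorithmic}[1]
\State Compute $\Sigma$, the normal form of $\phi$, and $\mathcal D$.
\State Choose representatives for the types of the histories on $[0,0]$.
\While{some representative has not been expanded}
\State Extend it by one round, for all legal pieces and values.
\State Make each extension of a new type the representative of that type.
\EndWhile
\State Solve the reduced parity game and accept if and only if the controller wins.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:events} hold and let $\phi$ be unmixed. Then $\phi$ is satisfiable if and only if Algorithm \ref{alg} accepts. Given the oracle for $\Sigma$, the algorithm runs in time doubly exponential in the size of the instance.
\end{theorem}
\begin{proof}
Run the original and the reduced game side by side, and translate moves by a warp that witnesses the equivalence of the two current histories. Corresponding rounds preserve equivalence. By Lemma \ref{lem:type}, so does the replacement by a representative. The two plays hence have the same priorities, and winning strategies of the controller transfer in both directions. Lemma \ref{lem:game} gives the first statement.

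Let $Q$ be the bound on the number of types. Each representative after the initial ones extends an earlier one by one round. It thus has at most $Q$ rounds and $O(Q)$ pieces. Its times can be stored by their integer parts and the order of their fractional parts. By Lemmas \ref{lem:size} and \ref{lem:dpa}, the reduced game is built in doubly exponential time. It has exponentially many priorities. A parity game with $z$ vertices and $d$ priorities is solved in time $z^{O(d)}$ \cite{zielonka}, which is again doubly exponential.
\end{proof}

\section{Reactive Control Under Unmixed Specifications}\label{sec:control}

Definition \ref{def:sat} lets $\bx$ jump, whereas solutions of \eqref{eq:sys} are continuous. For the following systems, continuity can be built into the game without any loss.

\begin{assumption}\label{ass:sys}
The matrix $H(\bx)$ has rank $n$ for all $\bx$. Each predicate function has the form $h_m(\bx,\bX)=\boldsymbol v_m^T\bx+h_m'(\bX)$. Its risk measure is finite at $-h_m'(\bX)$ and satisfies $R_m(Y+a)=R_m(Y)+a$ for constants $a$.
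\end{assumption}

The last identity holds for the expected value, the Value-at-Risk, and the Conditional Value-at-Risk. Predicate $m$ then holds on the half-space $\boldsymbol v_m^T\bx\ge c_m$, where $c_m:=R_m(-h'_m(\bX))-\gamma_m$.

A \emph{face} is a nonempty set obtained by requiring each $\boldsymbol v_m^T\bx-c_m$ to be negative, zero, or positive. Faces are convex and relatively open, and the closure of a face is a union of faces. In Problem \ref{prob:2} we require the face of $\bx(t)$ to be finitely variable. The oracle now supplies the faces and the face of $\bx_0$.

\begin{theorem}\label{thm:control}
Let Assumptions \ref{ass:events} and \ref{ass:sys} hold and let $\phi$ be unmixed. For trajectories with finitely variable faces, and given the oracle for faces, Problem \ref{prob:2} is decidable in doubly exponential time.
\end{theorem}
\begin{proof}
Use faces as letters, and start from the face of $\bx_0$. In step 1 of a round, the controller now proposes $t''$ and two faces $\sigma,\sigma''$. Both the current face and $\sigma''$ must lie in the closure of $\sigma$. Step 3 is forced: $\sigma'=\sigma$ if $t'<t''$, and $\sigma'=\sigma''$ otherwise. Add the current face to the record. In the reduced game, let the environment also declare whether $t'=t''$. Section \ref{sec:finite} then applies as before, and it remains to check Lemma \ref{lem:game}.

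Given a solution of Problem \ref{prob:2}, let $y(\bs)$ be its face signal. Choose $\sigma$ and $t''$ as in that lemma, and put $\sigma'':=y(\bs_\eta)(t'')$. The proposal is legal by continuity. The trajectories for $\bs_\eta$ and $\tilde\bs$ agree on $[0,t')$, and hence at $t'$. The forced letter is therefore $y(\tilde\bs)(t')$, as required.

Conversely, given a winning strategy, realize each proposal by two line segments. The first leads from $\bx(t)$ to a point of $\sigma$ at time $(t+t'')/2$, and the second from there to a point of $\sigma''$ at time $t''$. Since $\sigma$ is convex and relatively open, this path stays in $\sigma$ on $(t,t'')$. It is followed until time $t'$. It is the unique solution of \eqref{eq:sys} for the input $\bu=H^T(HH^T)^{-1}(\dot\bx-f)$, evaluated along the path. Nonanticipation and divergence of time follow as in Lemma \ref{lem:game}.
\end{proof}

\section{Completeness and Complexity}\label{sec:lower}

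We finally show that Theorem \ref{thm:main} has optimal complexity and covers every set of operators for which an exact test exists.

An \emph{operator} is one of $U_I$, $\PU_I$, $F_I$, $\PF_I$ with a fixed interval $I$, or the De Morgan dual of one of these. Its sign is $\sgn I$, with $+$ and $-$ exchanged for a dual. It is \emph{timed} if its sign is nonempty. We call it a \emph{deadline} if its sign is $\{+\}$, as for $F_{(0,b)}$ and $G_{(a,\infty)}$ with $a>0$. We call it a \emph{minimum delay} if its sign is $\{-\}$, as for $G_{(0,b)}$ and $F_{(a,\infty)}$.

For a set $\mathcal O$ of timed operators, let $\mathcal L(\mathcal O)$ consist of the formulas built from $\top$, atoms, and their negations by $\wedge$, $\vee$, all untimed operators, and the operators in $\mathcal O$. We call $\mathcal O$ \emph{mixing} if it contains a future operator and the union of its signs is $\{+,-\}$.

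The next lemma shows that a mixing set can inspect the signal at fixed distances before an event. Let $e$ be the only uncontrollable proposition. The formula $e_1:=e\wedge\PG\neg e$ marks its first occurrence.

\begin{lemma}\label{lem:probe}
Let $\mathcal O$ be mixing. There is a rational $D>0$ such that, for $d\in\{D,2D\}$ and each Boolean combination $p$ of predicates, one can construct $\theta_{p,d}\in\mathcal L(\mathcal O)$ with the following property. Suppose that the first event is at $t>2D$. Then $\theta_{p,d}$ is true at time $0$ if $p$ is true on a neighborhood of $t-d$, and false if $p$ is false on a neighborhood of $t-d$.
\end{lemma}
\begin{proof}
A binary operator yields its unary version with a constant first argument, so we consider only unary ones. A signal \emph{rises at} $r>0$ if it is false on $[0,r)$ and true on $(r,\infty)$. It \emph{falls at} $r$ if its negation rises at $r$. Let $I$ have endpoints $a<b\le\infty$.

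A future operator whose sign contains $+$ is $F_I$ with $b<\infty$, or $G_I$ with $a>0$. It turns a rise at $r$ into a rise at $r-b$ or $r-a$, respectively, provided this time is positive. Dually, a future operator whose sign contains $-$ moves a fall to the left.

A past operator whose sign contains $+$ is $\PF_I$ with $b<\infty$, or $\PG_I$ with $a>0$. The composite $F\PF_I$ turns a fall at $r$ into a fall at $r+b$, and $F\PG_I$ turns it into a fall at $r+a$. Dually, applying a past operator whose sign contains $-$ and then $G$ moves a rise to the right.

As $\mathcal O$ is mixing, it contains a future operator $O_1$ and an operator $O_2$, possibly the same, whose signs contain opposite elements. Let $D$ be a common positive integer multiple of the two corresponding displacements, and put $r:=t-d$. The formula $\PF e$ rises at $t$, and $\PG\neg e$ falls at $t$. By iterating a future operator, we obtain a formula $A^+$ that rises at $r$ if its sign contains $+$, and a formula $A^-$ that falls at $r$ if its sign contains $-$. There are three cases.

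\emph{Both operators are future operators.} Put $\theta_{p,d}:=F(A^-\wedge(p\,U A^+))$. This holds if $p$ is true around $r$. Whenever it holds, $p$ is true on a nonempty interval $(u,u')$ with $u\le r\le u'$.

\emph{$O_1$ supplies $+$ and $O_2$ is a past operator.} Let $\chi:=\PF(p\wedge A^+)$. If $p$ is true around $r$, then $\chi$ rises at $r$. If $p$ is false around $r$, then $\chi$ is pointwise below a signal that rises at some $r'>r$. Obtain $\chi'$ from $\chi$ by the monotone operation that moves rises to the right by $d$. Then $\chi'$ holds throughout $(t,\infty)$ in the first situation but not in the second. Put $\theta_{p,d}:=F(e_1\wedge G\chi')$.

\emph{$O_1$ supplies $-$ and $O_2$ is a past operator.} Let $\chi:=F(p\wedge A^-)$. If $p$ is true around $r$, then $\chi$ falls at $r$. If $p$ is false around $r$, then $\chi$ is pointwise below a signal that falls at some $r'\in(0,r)$. Obtain $\chi'$ by moving falls to the right by $d$. Then $\chi'$ holds throughout $[0,t)$ in the first situation but not in the second. Put $\theta_{p,d}:=F(e_1\wedge\PG\chi')$.
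\end{proof}

\begin{theorem}\label{thm:dich}
Fix a rational $\zeta\ge0$ and a set $\mathcal O$ of timed operators.
\begin{enumerate}
\item If $\mathcal O$ is not mixing, every formula of $\mathcal L(\mathcal O)$ is unmixed. Given the oracle for $\Sigma$, Problem \ref{prob:1} for $\mathcal L(\mathcal O)$ is 2EXPTIME-complete, and so is Problem \ref{prob:1} for all unmixed formulas.
\item If $\mathcal O$ is mixing, Problem \ref{prob:1} for $\mathcal L(\mathcal O)$ is undecidable. This remains true if there is one uncontrollable proposition and it holds at most once.
\end{enumerate}
Both lower bounds use only predicates $x_i\ge a$ with $a\in\Z$.
\end{theorem}
\begin{proof}
A constraint $x_i\ge a$ is a risk predicate, with $h=x_i-a$, $\gamma=0$, and the expected value as risk measure.

\emph{Part 1.} If $\mathcal O$ has no future operator, all subformulas have empty sign. Otherwise all operators in $\mathcal O$ have the same one-element sign. By induction, each formula of $\mathcal L(\mathcal O)$ then has at most this sign, and the negated formulas inside dual operators have at most the opposite sign. In both cases Theorem \ref{thm:main} applies.

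For hardness we reduce from LTL realizability, which is 2EXPTIME-complete \cite{pr,rosner}. Represent the inputs by uncontrollable propositions and the outputs by predicates $x_i\ge0$. Add an uncontrollable proposition $e$. Define a translation that commutes with Boolean operations and maps atoms, next, and until as follows:
\[
p^*:=(\neg e)U(e\wedge p),\qquad(\mathsf X\chi)^*:=(\neg e)U(e\wedge\chi^*),\qquad(\chi_1\mathsf U\chi_2)^*:=\chi_1^*\,U_{[0,\infty)}\,\chi_2^* .
\]
If $e$ occurs infinitely often, read an infinite word off its occurrences at positive times. By induction, $\chi^*$ holds at $u$ if and only if $\chi$ holds in this word at the first occurrence after $u$.

A strategy realizing $\chi$, applied at these occurrences, satisfies the untimed formula $GFe\Rightarrow\chi^*$. Conversely, a strategy for this formula realizes $\chi$ when the events are placed at the positive multiples of $\zeta+1$. Pushing negations inwards puts the formula in $\mathcal L(\emptyset)$.

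\emph{Part 2.} It is undecidable whether a finite set of Wang tiles admits a tiling of the plane that is periodic both horizontally and vertically \cite{gk}. We reduce from this problem.

A \emph{row} is a nonempty sequence of tiles in which neighbors match horizontally and the last tile matches the first. We write a sequence of rows as a word $z_0z_1\cdots$, with a letter $\#$ before each row. Each tile letter also stores the first tile of its row. Being such a word then amounts to $z_0=\#$, a constraint on consecutive letters, and the occurrence of infinitely many $\#$. A letter $z'$ \emph{fits above} $z$ if both are $\#$, or both are tile letters whose tiles match vertically.

A \emph{color} is a pair $(z,i)$ of a letter and a residue modulo $4$. We encode colors by disjoint conditions $a\le x_1<a+1$, and let $\mu_{\mathrm{on}}$ be $x_2\ge0$. An untimed formula $\Phi_0$ states that time is divided into blocks $[u_j,u_{j+1})$, where block $j$ has color $(z_{\lfloor j/4\rfloor},j\bmod4)$ for a word as above. It is the conjunction of $(\#,0)$, of $GF(\#,0)$, and of the formulas $G_{[0,\infty)}(q\Rightarrow q\,U\,\mathrm{next}(q))$ for all colors $q$. Here $\mathrm{next}(q)$ is the disjunction of the colors that may follow $q$. The blocks cover $\R_{\ge0}$ by finite variability.

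Call a pair of colors $((z,i),(z',i'))$ \emph{forbidden} if $i'-i\equiv2\pmod4$, or if $i=1$ and $z'$ does not fit above $z$. With the formulas of Lemma \ref{lem:probe}, let
\[
\Phi:=\Phi_0\wedge F\mu_{\mathrm{on}}\wedge\Big(\neg F(e_1\wedge\PF\mu_{\mathrm{on}})\ \vee\bigwedge_{(q,q')\text{ forbidden}}\big(\theta_{\neg q,2D}\vee\theta_{\neg q',D}\big)\Big).
\]
Only untimed formulas are negated here, so $\Phi$ can be written in $\mathcal L(\mathcal O)$. We show that $\Phi$ is satisfiable if and only if a periodic tiling exists.

$\Leftarrow$: Write successive rows of the tiling with $\lambda$ letters per row, including $\#$, and with blocks of length $D/(4\lambda)$. Switch $\mu_{\mathrm{on}}$ on at time $2D+1$, and ignore the input. If $F(e_1\wedge\PF\mu_{\mathrm{on}})$ holds, the first event is at some $t>2D$.

Suppose that $\theta_{\neg q,2D}$ and $\theta_{\neg q',D}$ both fail. Then $q$ is the color of a block $j$ whose closure contains $t-2D$, and $q'$ is the color of a block $j'$ whose closure contains $t-D$. Hence $|j'-j-4\lambda|\le1$, so $j'-j\not\equiv2\pmod 4$. If $j\equiv1\pmod4$, then $\lfloor j'/4\rfloor=\lfloor j/4\rfloor+\lambda$ and the letters fit. The pair $(q,q')$ is thus not forbidden, and $\Phi$ holds.

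$\Rightarrow$: Consider the output of a satisfying strategy when there are no events. It satisfies $\Phi_0$, and $\mu_{\mathrm{on}}$ holds at some $t_0>0$. Call $r>t_0$ \emph{regular} if neither $r$ nor $r+D$ is a block boundary. For regular $r$, take the input with a single event at $r+2D$. By nonanticipation, the output before this event is unchanged. By Lemma \ref{lem:probe}, the pair of colors at $r$ and $r+D$ is not forbidden.

Let $\Delta(r)$ be the block index at $r+D$ minus that at $r$. The nonregular times are locally finite, and crossing one changes $\Delta$ by at most $1$. As $\Delta(r)\not\equiv2\pmod4$, there is a single integer $\lambda\ge0$ with $|\Delta(r)-4\lambda|\le1$ for all regular $r$. Taking $r$ in block $4i+1$ shows that $z_{i+\lambda}$ fits above $z_i$ for all large $i$.

Choose large consecutive positions $i<i'$ of $\#$. For each $m\ge0$, the letters strictly between positions $i+m\lambda$ and $i'+m\lambda$ form a row. These rows have equal length, and each fits above the preceding one. Two of them coincide, which gives a periodic tiling.

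The first direction holds for all admissible inputs, and the second uses only inputs with at most one event. This proves both statements of Part 2.
\end{proof}

\section{Conclusion}\label{sec:concl}

For unmixed ReRiSITL formulas, we have replaced a sufficient satisfiability condition by an exact one of optimal complexity, relative to predicate feasibility checks. The same construction decides the control problem under these formulas for fully actuated systems with half-space predicates. Over the untimed logic, there are exactly three maximal decidable sets of timed operators: the past operators, the deadlines, and the minimum delays. This classification concerns sets of operators, so other restrictions on formulas that are not unmixed may still give decidable problems. Exact results for underactuated systems and bounded inputs are not covered here.

\end{document}
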